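# Optimal Sample Size and Error for First-Order Multi-Task Learning with a Shared Linear Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $T$ linear regression tasks in dimension $d$, with $N$ samples each, whose parameters lie in a common $k$-dimensional subspace. We give a first-order likelihood-based algorithm with estimation error $O(\sigma^2k(d+T)/(NT))$ whenever $N\gtrsim \nu d+k+\log T$. Here $\nu\in[k/T,1]$ bounds the leverage scores of the tasks. The guarantee has no condition number of the parameter matrix, no signal-strength assumption and no sample splitting. The algorithm uses logarithmically many gradients and runs in nearly linear time. We show that the error and the sample size are both optimal up to constants for sub-Gaussian designs. For well-spread tasks and $T\le d$, the per-task requirement of Ding, Du and Fang (2026) falls from $dk$ to $dk/T+\log T$.

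## 1 Introduction

Multi-task learning (MTL) is most useful when no task has enough data to be learned alone. Its basic theoretical model is a family of linear regressions whose parameter matrix $M^*=B^*W^*\in\mathbb R^{d\times T}$ has rank at most $k$. This matrix has about $k(d+T)$ degrees of freedom, so one hopes to learn it with $N$ far below $d$. The obstacle is that the likelihood is not convex in the factors.

Ding, Du and Fang (2026) proved that a two-phase gradient descent (TPGD) attains error $\widetilde O(\sigma^2dk/(NT))$ when the condition number $\kappa$ of $M^*$ is constant. Their theorem needs each task's design to be an isometry on all of $\mathbb R^d$, with distortion $\delta\lesssim\min\{k^{-1/2}\kappa^{-7/2},\kappa^{-6}\}$. For Gaussian covariates this forces $N\gtrsim dk$. The efficient methods that allow $N<d$ either need a total sample size quadratic in $k$ or have error bounds that do not vanish with the noise (Table 1).

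| Method | Sample requirement | Error |
|---|---|---|
| Per-task least squares and SVD (Tian et al., 2025) | $N\gtrsim d$ | $\widetilde O(dk/(NT))$ |
| Moments (Niu et al., 2024) | $N\ge2$, bounded parameters | subspace bound, nonzero at $\sigma=0$ |
| Mixed-norm program (Lee et al., 2023) | $NT\ge\widetilde\Omega(dk)$, bounded parameters | decays as $N^{-1/2}$, nonzero at $\sigma=0$ |
| Alternating minimization (Thekumparampil et al., 2021) | $NT\ge\widetilde\Omega(dk^2)$, well-spread tasks | $\widetilde O(\sigma^2dk^2/(NT))$ |
| AltGDmin (Vaswani, 2023) | $NT\gtrsim\kappa^4\mu_0^2dk(\kappa^4k+\log\frac1\varepsilon)$ | relative error $\varepsilon$ at $\sigma=0$ |
| TPGD (Ding et al., 2026) | $N\gtrsim d(k\kappa^7+\kappa^{12})$, strong signal | $\widetilde O(\kappa^2\sigma^2dk/(NT))$ |
| **Theorem 5.1** | $N\gtrsim\nu d+k+\log T$ | $O(\sigma^2dk/(NT))$ |
| **Lower bound (Theorem 5.5)** | $N\gtrsim\nu d+k+\log T$ | $\Omega(\sigma^2dk/(NT))$ |

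*Table 1. Guarantees for isotropic covariates and $T\le d$. Unless stated otherwise, the error is $\|\widehat M-M^*\|_F^2/T$. Vaswani's incoherence parameter $\mu_0$ allows the choice $\nu\le\kappa^2\mu_0^2k/T$.*

This paper removes both losses. Let $V$ be an orthonormal basis of the row space of $M^*$. Every estimate $M$ satisfies
$$M^*=MVV^\top+(M^*-M)VV^\top. \tag{1}$$
The first term reuses the current representation with new task vectors of bounded length. The second is a correction whose size is controlled by the current error. Although $V$ is unknown, these two facts place $M^*$ in a convex set that we can compute from $M$. We prove that the likelihood has enough curvature on this set for a constant number of gradient steps to halve the error. The argument applies from $M=0$ onward, so there is no separate initialization.

**Our Contributions.**

1. We give a nearly linear time first-order algorithm with minimax error once $N\gtrsim\nu d+k+\log T$. The tasks may have different, unknown covariances. To our knowledge, it is the first efficient method with error proportional to $\sigma^2$ at this sample size.
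2. In the fixed-design model of Ding et al., the same algorithm works for every $\delta<1$, every $\kappa$ and every noise level.
3. We show that the error rate and all three terms of the sample size are necessary.

**Notations.** For a matrix $E$, $E_t$ is its $t$-th column and $E_I$ is the submatrix with columns in $I$. The exceptions are $X_t$ and $\Sigma_t$, the design and covariance of task $t$. The operator, Frobenius and nuclear norms are $\|E\|$, $\|E\|_F$ and $\|E\|_*$. We also use the norm
$$\|E\|_\diamond=\max_{\|s\|_2\le1}\|E\operatorname{diag}(s)\|_* .$$
It does not increase under left multiplication by an orthogonal projector. Since $\|AQ\|_*\le\|A\|_F\|Q\|_F$,
$$\|AQ\|_\diamond\le\|A\|_F\max_t\|Q_t\|. \tag{2}$$
For a vector $\omega\ge0$, $\|\omega\|_{(m)}$ is the sum of its $m$ largest entries. The Euclidean projection onto a convex set $\mathcal H$ is $\Pi_{\mathcal H}$. We put $\operatorname{dist}(Z,Z')=\min_O\|Z-Z'O\|_F$ over orthogonal $O$. The symbols $c,C,\lesssim$ involve only absolute constants, and $\widetilde O,\widetilde\Omega$ also hide logarithms.

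## 2 Related Work

**Multi-Task Learning.** Du et al. (2021) and Tripuraneni et al. (2021) established statistical guarantees for shared linear representations. Niu et al. (2024) found the minimax subspace error for well-conditioned bounded parameters at constant noise level. Cai, Chakraborty and Kpotufe (2026) removed the condition number from that rate, for linear regression with $N\gtrsim d$. These two papers measure subspace error in operator norm, while we estimate the task parameters. For $N\gtrsim d$, per-task least squares followed by an SVD already attains our error rate, so our main statistical gain is the range $N<d$.

**Matrix Sensing and Completion.** The same model is also known as low-rank column-wise sensing. Vaswani (2023) obtains a sample size quadratic in $k$ and leaves open a stagewise method with better dependence on $\kappa$. Lee et al. (2023) analyze least squares under the mixed norm $\inf_{E=AQ}\|A\|_F\max_t\|Q_t\|$, which is the origin of our use of (2). Their estimator handles approximately low-rank matrices, but their bound does not give exact recovery without noise.

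Nonconvex methods with sample size linear in the rank are known for Gaussian matrix sensing (Stöger and Zhu, 2024; Li and Huang, 2026) and for matrix completion (Cai, Lu and You, 2026; Hariri, 2026). Hariri's bound is also free of the condition number. Those measurement models differ from ours. Kelner et al. (2023) use a property related to (1): the columns of an incoherent matrix are bounded combinations of other columns.

**Optimization and Concentration Tools.** Our damped step follows Allen-Zhu et al. (2017). Computing it by Frank–Wolfe iterations is the sliding idea of Lan and Zhou (2016). Convergence under restricted curvature with an additive tolerance follows Agarwal et al. (2012). The reweighting routine adapts sketched spectral potentials from semidefinite programming and robust estimation (Arora and Kale, 2007; Dong et al., 2019). Our concentration bound builds on Liaw et al. (2017). The new ingredients are the localization by (1) and a curvature bound for it at the optimal sample size.

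## 3 Problem Formulation

**Setup.** Let $T\ge2$ and $1\le k\le\min\{d,T\}$. For each task we observe $X_t\in\mathbb R^{d\times N}$ and
$$y_t=X_t^\top M_t^*+z_t,\qquad z_t\sim\mathcal N(0,\sigma^2I_N),$$
where $\operatorname{rank}M^*\le k$ and $\sigma\ge0$. The noise vectors are independent of each other and of the designs. Up to scaling and an additive constant, the negative log-likelihood is
$$\mathcal L(M)=\frac1{2N}\sum_{t=1}^T\|y_t-X_t^\top M_t\|^2 .$$

The *leverage* of task $t$ is $\|V^\top e_t\|^2$. Fix any $\nu\in[k/T,1]$ that bounds all the leverages. The value $\nu=1$ is always valid. Under the usual $\mu$-incoherence condition one can take $\nu=\mu k/T$. Leverages do not depend on the singular values of $M^*$.

**Data Assumption.** Let $0<a\le b$ and $\chi=b/a$, and fix a failure probability $\eta\in(0,1/2)$. Either of the following assumptions suffices.

**Assumption 3.1 (fixed design).** For every $t$, $\;aI\preceq X_tX_t^\top/N\preceq bI$. In this case put $K=1$.

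The $\delta$-RIP assumption of Ding et al. is the case $a=1-\delta$, $b=1+\delta$.

**Assumption 3.2 (random design).** All covariates are independent. Those of task $t$ have the form $\Sigma_t^{1/2}\zeta$, where $aI\preceq\Sigma_t\preceq bI$ and $\zeta$ is centered and isotropic with sub-Gaussian norm at most $K$, for some $K\ge1$. For a sufficiently large absolute constant $C_0$,
$$N\ge C_0K^4\chi\,\big(\nu d+k+\log(T/\eta)\big). \tag{3}$$

**Estimation Error.** We measure $\frac1T\sum_t\|\widehat M_t-M_t^*\|^2=\frac1T\|\widehat M-M^*\|_F^2$.

## 4 Algorithm

The algorithm runs $L$ stages and halves a radius $\rho$ after each one. It accesses the data only through $\mathcal L(0)$ and gradients of $\mathcal L$. Its parameters are
$$\xi=\tfrac1{2000},\quad \theta=\tfrac1{4\chi},\quad m=\lceil k/\nu\rceil,\quad h=\lceil\log T\rceil,\quad p=2h+1,$$
$$J_1=\Big\lceil\tfrac1\theta\log\tfrac{5\chi}{\xi}\Big\rceil,\quad J_2=\tfrac{2048k}{\xi},\quad J_3=\lceil24p\log T\rceil+1,\quad n=\Big\lceil C\log\tfrac{TLJ_1J_2J_3}{\eta}\Big\rceil .$$
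Note that $m\le T$ and $k\le\nu m\le2k$.

**Algorithm 1 (Localized Gradient Descent).** Start with $B=0\in\mathbb R^{d\times k}$, any $W\in\mathbb R^{k\times T}$ with orthonormal rows, and $\rho=\rho_0:=\sqrt{8\mathcal L(0)/a}$. Repeat the following stage $L$ times, then output $\widehat M=BW$.

1. *Localize.* Put $\mathcal H=\{BW':\max_t\|W'_t\|^2\le\nu\}$ and $M^{(0)}=\Pi_{\mathcal H}(BW)$.
2. *Descend.* For $j=0,\dots,J_1-1$:
   - Put $Y=M^{(j)}-\frac2a\nabla\mathcal L(M^{(j)})$ and $\Delta^{(0)}=0$.
   - For $i=0,\dots,J_2-1$, put $R=Y-\Delta^{(i)}-\Pi_{\mathcal H}(Y-\Delta^{(i)})$ and
   $$\Delta^{(i+1)}=\tfrac{i}{i+2}\Delta^{(i)}+\tfrac2{i+2}\cdot8\sqrt\nu\,\rho\,\mathrm{Features}(R).$$
   - Put $S=\Delta^{(J_2)}+\Pi_{\mathcal H}(Y-\Delta^{(J_2)})$ and $M^{(j+1)}=(1-\theta)M^{(j)}+\theta S$.
3. *Compress.* Write the rank-$k$ truncated SVD of $M^{(J_1)}$ as $B^+W^+$, with the singular values placed in $B^+$. If $\|B^+W^+-BW\|_F\le\frac32\rho$, replace $(B,W)$ by $(B^+,W^+)$. In either case, halve $\rho$.

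The projection onto $\mathcal H$ refits the task vectors. It maps each column $y$ to $Bw$, where $w=(B^\top B+\lambda I)^\dagger B^\top y$ and $\lambda\ge0$ is the least value for which $\|w\|^2\le\nu$.

The routine Features finds new representation directions by a randomly initialized power method. It reweights the tasks so that a few large residuals cannot dominate.

**Algorithm 2 (Features$(R)$).** If $R=0$, return $0$. Otherwise set $\omega=(1,\dots,1)\in\mathbb R^T$ and repeat $J_3$ times:

1. Let $\Psi=R\operatorname{diag}(\omega)^{-1}R^\top$ and draw a standard Gaussian $G\in\mathbb R^{d\times n}$. Put $A=\Psi^hG/\|\Psi^hG\|_F$ and $c_t=\|A^\top R_t\|$.
2. If at most $m$ of the $c_t$ are nonzero, put $\gamma=0$. Otherwise let $\gamma>0$ solve $\sum_t\min\{1,c_t^2/\gamma^2\}=m$.
3. Put $u_t=\max\{c_t,\gamma\}$ and $Q_t=A^\top R_t/u_t$, with $0/0=0$. Record $AQ$ and its value $v=\langle R,AQ\rangle=\sum_tc_t^2/u_t$.
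4. Simultaneously multiply by $e^{1/p}$ every $\omega_t$ for which $u_t/v>8\omega_t/\|\omega\|_{(m)}$.

Return the recorded matrix of largest value.

## 5 Theoretical Analysis

Section 5.1 gives the guarantee for Algorithm 1, and Section 5.2 shows that it is optimal.

### 5.1 Multi-Task Learning

**Theorem 5.1.** *Under Assumption 3.1 or 3.2, with probability at least $1-\eta$, the output of Algorithm 1 satisfies*
$$\|\widehat M-M^*\|_F^2\;\le\;4^{-L}\,\frac{8\mathcal L(0)}a+\frac{CK^2b}{a^2}\cdot\frac{\sigma^2k\,\big(d+T+\log(1/\eta)\big)}{N}.$$
*The algorithm evaluates $O(L\chi\log(2\chi))$ gradients. For bounded $\chi$, its total arithmetic cost is $\widetilde O(L\,NTd)$.*

The data have $NTd$ entries, so each stage takes nearly linear time. We work in exact arithmetic with the customary accounting: an SVD of a $q\times r$ matrix costs $O(qr^2)$, and the scalar equation for $\lambda$ costs $\widetilde O(k)$.

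**Remark 5.2.** The algorithm does not need $\sigma$ or any singular value of $M^*$. It does not need the true leverages either. Under Assumption 3.1 one takes $\nu=1$. Under Assumption 3.2 one takes the largest $\nu\le1$ allowed by (3), which is valid if any admissible value is.

The proof has a probabilistic part and a deterministic part. The first shows that the designs preserve the length of every matrix $E$ up to a tolerance. Only the component of $E$ outside the *true* column space is charged in the norm $\|\cdot\|_\diamond$. The second shows that this component is small throughout the set searched in a stage, however large $M^*$ is. This is why $\kappa$ does not appear. The first part is uniform in $E$, so all stages can use the same data.

**Corollary 5.3.** *In the setting of Theorem 5.1, treat $a,b,K$ as constants, and let $\sigma>0$ and $\eta\ge e^{-(d+T)}$. If $L\ge\log_4\!\big(2+\frac{N\mathcal L(0)}{\sigma^2k(d+T)}\big)$, then with probability at least $1-\eta$,*
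$$\frac1T\sum_{t=1}^T\|\widehat M_t-M^*_t\|^2=O\Big(\frac{\sigma^2k(d+T)}{NT}\Big).$$
*If instead $\sigma=0$, the error is $O(4^{-L}\mathcal L(0)/T)$, at a sample size that does not depend on $L$.*

This is immediate from the theorem. Ding et al. state their main result for balanced factors, and the next corollary gives that form.

**Corollary 5.4.** *Suppose $M^*=UDV^\top$ is a compact SVD of rank $k$, with least singular value $\sigma_k$. Let $Z^*=\binom UV D^{1/2}$, and define $\widehat Z$ from $\widehat M$ in the same way. Then*
$$\operatorname{dist}(\widehat Z,Z^*)^2\le5\,\|\widehat M-M^*\|_F^2/\sigma_k .$$

For $T\le d$, the resulting statistical term is $O(\sigma^2kd/(\sigma_kN))$. Theirs is $\widetilde O(\sigma^2\operatorname{tr}(D)\,d/(\sigma_k^2N))$, and $\operatorname{tr}D\ge k\sigma_k$. Their conditions $\delta\lesssim\min\{k^{-1/2}\kappa^{-7/2},\kappa^{-6}\}$ and $N\gtrsim\sigma^2(d+T)k\kappa^4/\sigma_k^2$ are no longer needed. The factor $\kappa^6$ in their iteration count also disappears.

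### 5.2 Lower Bounds

Let $\mathcal M$ be the set of $d\times T$ matrices of rank at most $k$ whose leverages are at most $\nu$.

**Theorem 5.5.** *Let $d\ge2$, $\sigma>0$ and $\nu\in[2k/T,1]$. Let the covariates have independent uniform $\pm1$ entries. Every estimator $\widehat M$ satisfies the following.*

*(i) For every $N$,*
$$\sup_{M^*\in\mathcal M}\Pr\big(\|\widehat M-M^*\|_F^2\ge c\,\sigma^2k(d+T)/N\big)\ge\tfrac12 .$$

*(ii) If $N<\max\{\nu d/2,\;k,\;\log_2T\}$, then for every $r<\infty$,*
$$\sup_{M^*\in\mathcal M}\Pr\big(\|\widehat M-M^*\|_F>r\big)\ge\tfrac12 .$$

Part (i) is the familiar parameter-counting rate, which we verify for the class $\mathcal M$. Part (ii) shows that below a constant multiple of $\nu d+k+\log T$, no error bound can hold uniformly over $\mathcal M$. Only the $\log T$ term uses the $\pm1$ distribution.

## 6 Conclusion

A first-order likelihood-based method can learn a shared linear representation at the minimax rate, with a sample size within a constant of the point where uniform estimation becomes possible. The theorem concerns Algorithm 1, which uses projections and one thin SVD per stage. We do not know whether unmodified gradient descent on the factors has the same guarantee. Our constants are not optimized, and we report no experiments.

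## References

- Agarwal, Negahban, Wainwright (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*
- Allen-Zhu, Hazan, Hu, Li (2017). Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. *NeurIPS.*
- Arora, Kale (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC.*
- Bhatia (1997). *Matrix Analysis.* Springer.
- T. Cai, Chakraborty, Kpotufe (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
- J.-F. Cai, Lu, You (2026). Near-optimal nonconvex matrix completion. arXiv:2609.17048.
- Ding, Du, Fang (2026). Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.
- Dong, Hopkins, Li (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS.*
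- Du, Hu, Kakade, Lee, Lei (2021). Few-shot learning via learning the representation, provably. *ICLR.*
- Hariri (2026). Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
- Kelner, Li, Liu, Sidford, Tian (2023). Matrix completion in almost-verification time. *FOCS.*
- Lan, Zhou (2016). Conditional gradient sliding for convex optimization. *SIAM J. Optim.*
- Lee, Srinivasa, Junge, Romberg (2023). Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205.
- Li, Huang (2026). Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.
- Liaw, Mehrabian, Plan, Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897.
- Niu, Su, Xu, Yang (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
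- Stöger, Zhu (2024). Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
- Thekumparampil, Jain, Netrapalli, Oh (2021). Statistically and computationally efficient linear meta-representation learning. *NeurIPS.*
- Tian, Gu, Feng (2025). Learning from similar linear representations: adaptivity, minimaxity, and robustness. *JMLR.*
- Tripuraneni, Jin, Jordan (2021). Provable meta-learning of linear representations. *ICML.*
- Tu, Boczar, Simchowitz, Soltanolkotabi, Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML.*
- Vaswani (2023). Efficient federated low rank matrix recovery via alternating GD and minimization: a simple proof. arXiv:2306.17782.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.

## A Appendix

Let $P$ be the projector onto the column space of $M^*$, and let $P^\perp=I-P$. Define
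$$\|E\|_X^2=\frac1N\sum_t\|X_t^\top E_t\|^2,\qquad \mathsf N(E)=\|E\|_F+\frac{\|E\|_*}{\sqrt k}+\frac{\|P^\perp E\|_\diamond}{\sqrt\nu}.$$
Let $\Xi$ be the matrix with columns $X_tz_t/N$. Then
$$\mathcal L(M^*+E)-\mathcal L(M^*)=\tfrac12\|E\|_X^2-\langle\Xi,E\rangle. \tag{4}$$
We also use the symmetric convex set
$$\mathcal D=\{\Delta:\|\Delta\|_\diamond\le1,\ \|\Delta\|_*\le\sqrt m\}.$$

### A.1 Proof of Theorem 5.1

Put $\epsilon=10^{-4}$. By Lemmas B.2–B.4, each of the following three events has probability at least $1-\eta/3$. We work on their intersection.

- For every $E\in\mathbb R^{d\times T}$,
$$\sqrt a\,\|E\|_F-\epsilon\sqrt a\,\mathsf N(E)\le\|E\|_X\le\sqrt b\,\|E\|_F+\epsilon\sqrt a\,\mathsf N(E). \tag{5}$$
- The noise satisfies
$$\|\Xi\|^2\le CK^2b\,\sigma^2\big(d+T+\log(1/\eta)\big)/N. \tag{6}$$
- Each of the $LJ_1J_2$ calls to Algorithm 2 satisfies
$$\mathrm{Features}(R)\in\mathcal D,\qquad 8\sqrt\nu\,\langle R,\mathrm{Features}(R)\rangle\ge\|RV\|_F. \tag{7}$$

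For (7), apply Lemma B.4 to each call conditionally on the past and take a union bound. The rest of the error analysis is deterministic. Put $\rho_*=\sqrt k\,\|\Xi\|/(\xi a)$.

#### A.1.1 Analysis of One Stage

**Lemma A.1.** *Suppose a stage starts from $M=BW$ with a radius $\rho>0$ such that $\rho\ge\rho_*$ and $\|M-M^*\|_F\le\rho$. Then its update is accepted, and $\|B^+W^+-M^*\|_F\le\rho/2$.*

*Proof.* Let $\mathcal K=\mathcal H+8\sqrt\nu\rho\,\mathcal D$. By (7) and convexity, $\mathcal K$ contains every $M^{(j)}$ and every $S$.

*Step 1: $M^*\in\mathcal K$.* The columns of $WVV^\top$ have norm at most $\sqrt\nu$, so $MVV^\top\in\mathcal H$. Let $\Delta^*=(M^*-M)VV^\top$. By (2), $\|\Delta^*\|_\diamond\le\sqrt\nu\rho$. Also $\|\Delta^*\|_*\le\sqrt k\rho\le\sqrt{\nu m}\,\rho$. The claim now follows from (1).

*Step 2: curvature on $\mathcal K$.* A difference of two points of $\mathcal K$ has the form $E=BW'+\Delta$, where $\max_t\|W'_t\|\le2\sqrt\nu$ and $\Delta\in16\sqrt\nu\rho\,\mathcal D$. Since $W$ has orthonormal rows,
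$$\|P^\perp B\|_F=\|P^\perp(M-M^*)\|_F\le\rho .$$
Hence (2) gives $\|P^\perp E\|_\diamond\le18\sqrt\nu\rho$. Splitting $E$ along the column space of $B$ and its orthogonal complement gives
$$\|E\|_*\le\sqrt k\|E\|_F+\|\Delta\|_*\le\sqrt k\,(\|E\|_F+23\rho). \tag{8}$$
Therefore $\mathsf N(E)\le2\|E\|_F+41\rho$. With $\beta=41\epsilon\sqrt a\rho$, inequality (5) implies
$$\tfrac34\sqrt a\|E\|_F\le\|E\|_X+\beta,\qquad \|E\|_X\le\tfrac54\sqrt b\|E\|_F+\beta .$$
Square the first using $(x+\beta)^2\le\frac98x^2+9\beta^2$ and the second using $(x+\beta)^2\le\frac54x^2+5\beta^2$. Since $8\beta^2\le\xi a\rho^2$,
$$\tfrac a2\|E\|_F^2-\xi a\rho^2\le\|E\|_X^2\le2b\|E\|_F^2+\xi a\rho^2. \tag{9}$$
From (8) and $\rho\ge\rho_*$ we also get
$$|\langle\Xi,E\rangle|\le\xi a\rho\,(\|E\|_F+23\rho). \tag{10}$$

*Step 3: the inner loop.* Fix $Y$, and let $f(\Delta)=\frac12\min_{H\in\mathcal H}\|Y-\Delta-H\|_F^2$. This function is convex and has a 1-Lipschitz gradient, which equals $-R$ at $\Delta^{(i)}$. By (7), the matrix $D^{(i)}=8\sqrt\nu\rho\,\mathrm{Features}(R)$ satisfies
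$$\langle R,D^{(i)}\rangle\ge\rho\|RV\|_F\ge\langle R,\Delta^*\rangle,\qquad \|D^{(i)}-\Delta^{(i)}\|_F^2\le256\nu m\rho^2\le512k\rho^2 .$$
Put $f_i=f(\Delta^{(i)})-f(\Delta^*)$ and $\alpha_i=2/(i+2)$. Smoothness and convexity give
$$f_{i+1}\le f_i-\alpha_i\langle R,\Delta^*-\Delta^{(i)}\rangle+256k\rho^2\alpha_i^2\le(1-\alpha_i)f_i+256k\rho^2\alpha_i^2 .$$
Since $\alpha_0=1$, induction yields $f_i\le1024k\rho^2/(i+2)$ for $i\ge1$. Step 1 shows that $2f(\Delta^*)\le\|Y-M^*\|_F^2$. By the choice of $J_2$,
$$\|Y-S\|_F^2\le\|Y-M^*\|_F^2+\xi\rho^2. \tag{11}$$

*Step 4: descent.* Put $g_j=\mathcal L(M^{(j)})-\mathcal L(M^*)$ and
$$q(M')=\langle\nabla\mathcal L(M^{(j)}),M'-M^{(j)}\rangle+\tfrac a4\|M'-M^{(j)}\|_F^2 .$$
The function $q(M')$ differs from $\frac a4\|M'-Y\|_F^2$ by a constant. We have
$$g_{j+1}\le g_j+\theta\big(q(S)+\tfrac18\xi a\rho^2\big),\qquad q(S)\le q(M^*)+\tfrac14\xi a\rho^2,\qquad q(M^*)\le-g_j+\tfrac12\xi a\rho^2 .$$
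The first inequality uses the upper bound in (9), with $\theta b=a/4$ and $\theta\le1/4$. The second is (11). The third uses the lower bound in (9). Together they give
$$g_{j+1}\le(1-\theta)g_j+\theta\xi a\rho^2 .$$

Because $MVV^\top\in\mathcal H$,
$$\|M^{(0)}-M\|_F\le\|M(I-VV^\top)\|_F=\|(M-M^*)(I-VV^\top)\|_F\le\rho .$$
So $\|M^{(0)}-M^*\|_F\le2\rho$, and (4), (9) and (10) give $g_0\le5b\rho^2$. By the choice of $J_1$, it follows that $g_{J_1}\le2\xi a\rho^2$.

*Step 5: the new error.* Let $x=\|M^{(J_1)}-M^*\|_F/\rho$. By (4), (9) and (10),
$$\tfrac14x^2-\tfrac12\xi-\xi(x+23)\le2\xi,$$
that is, $x^2\le4\xi x+102\xi$. If $x>1/4$, this would give $1<1648\xi$, which is false. So $x\le1/4$.

Since $\operatorname{rank}M^*\le k$, the truncation $B^+W^+$ is within $\rho/4$ of $M^{(J_1)}$. It is therefore within $\rho/2$ of $M^*$ and within $\frac32\rho$ of $M$. ∎

#### A.1.2 Completion of the Proof

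*Error bound.* We first show that
$$\|M^*\|_F\le\max\{\rho_0,\rho_*\}. \tag{12}$$
Since $\mathsf N(M^*)\le2\|M^*\|_F$, inequality (5) gives $\|M^*\|_X^2\ge\frac a2\|M^*\|_F^2$. If $\|M^*\|_F\ge\rho_*$, then (4) with $E=-M^*$ gives
$$\mathcal L(0)\ge\tfrac a4\|M^*\|_F^2-\xi a\rho_*\|M^*\|_F\ge\tfrac a8\|M^*\|_F^2 ,$$
which proves (12). If $\rho_0=0$, the output is $0$ and (12) bounds its error by $\rho_*$. Assume now that $\rho_0>0$.

Write $\rho_\ell=2^{-\ell}\rho_0$. Let $\ell_0$ be the first index with $\rho_{\ell_0}<\rho_*$, or $\infty$ if there is none. By (12) and Lemma A.1, the error after $\ell\le\ell_0$ stages is at most $\max\{\rho_\ell,\rho_*\}$. The acceptance test limits the total movement in all later stages to $\frac32\sum_{\ell\ge\ell_0}\rho_\ell\le3\rho_*$. Hence
$$\|\widehat M-M^*\|_F\le\max\{2^{-L}\rho_0,\,4\rho_*\},$$
and (6) gives the stated bound.

*Cost.* There are $LJ_1$ gradients, each costing $O(NTd)$. In the inner loop, store $Y-\Delta^{(i)}$ and $B^\top(Y-\Delta^{(i)})$. They cost $O(kdT)$ to initialize and $O(ndT)$ to update, because Features returns factors of width $n$.

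Since $B^\top B$ is diagonal, each projection onto $\mathcal H$ costs $\widetilde O(kT)$ in factored form. A product of $R$ or $R^\top$ with a vector then costs $O(dT)$. A call to Features uses $O(J_3hn)$ such products and finds each $\gamma$ by sorting. Thus a whole inner loop costs $\widetilde O(kdT)$.

Finally, $M^{(J_1)}$ has explicit factors of width $k+J_1J_2n=\widetilde O(k)$ when $\chi$ is bounded. Its SVD costs $\widetilde O((d+T)k^2)\le\widetilde O(kdT)$. Both assumptions imply $k\le N$, so a stage costs $\widetilde O(NTd)$. ∎

**Proof of Corollary 5.4.** The projection of $\left(\begin{smallmatrix}0&M^*\\M^{*\top}&0\end{smallmatrix}\right)$ onto the positive semidefinite cone is $\frac12Z^*Z^{*\top}$, and likewise for $\widehat M$. This projection is nonexpansive, so
$$\|\widehat Z\widehat Z^\top-Z^*Z^{*\top}\|_F^2\le8\|\widehat M-M^*\|_F^2 .$$
Apply Lemma C.3 with $\sigma_k(Z^*)^2=2\sigma_k$. ∎

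### A.2 Proof of Theorem 5.5

Let $\mathcal S$ be a linear space of matrices of dimension $q$. Suppose $\mathcal M$ contains a neighborhood, within $\mathcal S$, of some $M_0\in\mathcal S$. Let $\Gamma$ be the matrix of the quadratic form $\|\cdot\|_X^2$ in an orthonormal basis of $\mathcal S$. We claim that
$$\inf_{M^*\in\mathcal M}\Pr\big(\|\widehat M-M^*\|_F\le r\big)\le\mathbb E\min\Big\{1,\Big(\frac{er^2N}{q\sigma^2}\Big)^{q/2}\sqrt{\det\Gamma}\Big\}. \tag{13}$$

To see this, draw $M^*=\tau^2M_0+\tau G$, with $G$ standard Gaussian on $\mathcal S$. Since $\mathcal M$ is a cone, $\Pr(M^*\in\mathcal M)\to1$ as $\tau\to\infty$. The posterior is Gaussian, with density at most $(2\pi)^{-q/2}\det(\tau^{-2}I+N\Gamma/\sigma^2)^{1/2}$. A ball of radius $r$ meets $\mathcal S$ in volume at most $(2\pi er^2/q)^{q/2}$. Multiplying these bounds and letting $\tau\to\infty$ proves (13), by dominated convergence.

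Partition the tasks into $k$ groups of size at least $\lfloor T/k\rfloor$, and let $W_0\in\mathbb R^{k\times T}$ be the indicator matrix of the partition. Its leverages are strictly below $2k/T\le\nu$. Fix $U_0\in\mathbb R^{d\times k}$ with orthonormal columns, the first being $u_0=(e_1+e_2)/\sqrt2$. Let $w_0\in\mathbb R^T$ be the indicator of $\lceil1/\nu\rceil$ tasks. Then (13) applies to each of
$$\mathcal S_1=\{BW_0:B\in\mathbb R^{d\times k}\},\qquad\mathcal S_2=\{U_0W:W\in\mathbb R^{k\times T}\},\qquad\mathcal S_3=\{uw_0^\top:u\in\mathbb R^d\}.$$
Indeed, $\mathcal S_1$ and $\mathcal S_3$ lie in $\mathcal M$. For $\mathcal S_2$, take $M_0=U_0W_0$ and use continuity of the leverages at the full-rank matrix $W_0$.

(i) Use the larger of $\mathcal S_1$ and $\mathcal S_2$, so that $q=k\max\{d,T\}$. Isotropy gives $\mathbb E\operatorname{tr}\Gamma=q$. By Markov's inequality and the AM–GM inequality, $\det\Gamma\le4^q$ with probability at least $3/4$. For $r^2=q\sigma^2/(64eN)$, the right side of (13) is at most $\frac14+4^{-q}\le\frac12$.

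(ii) It suffices to find a space on which $\det\Gamma=0$ with probability at least $1/2$.

- If $N<\nu d/2$, the tasks in $w_0$ have fewer than $d$ covariates in total. Use $\mathcal S_3$.
- If $N<k$, then $X_1^\top U_0$ has a nontrivial kernel. Use $\mathcal S_2$.
- If $N<\log_2T$, some task has $X_t^\top u_0=0$ with probability $1-(1-2^{-N})^T\ge1-1/e$. Use $\mathcal S_2$. ∎

## B Technical Lemmas

Let $\mathcal F=\{E\operatorname{diag}(s):\mathsf N(E)\le1,\ s\ge0,\ \|s\|_2\le1\}$. This set contains $0$. By Cauchy–Schwarz, every $F\in\mathcal F$ satisfies
$$\|F\|_F\le\sum_t\|F_t\|\le1. \tag{14}$$

**Lemma B.1 (Gaussian width).** *For a standard Gaussian $H\in\mathbb R^{d\times T}$,*
$$\mathbb E\sup_{F\in\mathcal F}\langle H,F\rangle\le C\sqrt{\nu d+k+\log T}.$$

*Proof.* *Step 1: matrices with few columns.* Put $\Lambda=\sqrt d+3\sqrt m$. We show that, with probability at least $3/4$, every $d\times T$ matrix $F$ with at most $m$ nonzero columns satisfies
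$$\langle H,F\rangle\le\Lambda\|F\|_*+7\sqrt{\log T}\sum_t\|F_t\|. \tag{15}$$

Split the positions $1,\dots,m$ into blocks $I_j=\{i\le m:2^j\le i<2^{j+1}\}$, for $0\le j\le\lfloor\log_2m\rfloor$. For matrices $A_0,\dots,A_j$ with $d$ rows and the corresponding block widths, define
$$\phi_j(A_0,\dots,A_j)=\mathbb E\,\big\|[A_0,\dots,A_j,G]\big\|,$$
where a standard Gaussian $G$ fills the remaining positions. With no block fixed, $\phi_{-1}\le\sqrt d+\sqrt m$.

Fix an ordered list $t_1,\dots,t_m$ of distinct tasks, and let $H^{[j]}$ have the columns $H_{t_i}$, $i\in I_j$. Recursively, let $A_j$ be the projection of $H^{[j]}$ onto the closed convex set
$$\{A:\ \phi_j(A_0,\dots,A_{j-1},A)\le\phi_{j-1}(A_0,\dots,A_{j-1})+1\}.$$
The function on the left is 1-Lipschitz in $A$, and its Gaussian mean is $\phi_{j-1}(A_0,\dots,A_{j-1})$. By Lemma C.4, the set has Gaussian measure at least $1/2$. It depends only on earlier blocks, so it is independent of $H^{[j]}$. Lemma C.4 then shows that
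$$\|H^{[j]}-A_j\|_F\le\sqrt{12\cdot2^j\log T} \tag{16}$$
fails with probability at most $T^{-6\cdot2^j}$.

The event (16) depends on fewer than $2^{j+1}$ entries of the list. So it holds for all lists and all $j$, except with probability $\sum_jT^{-4\cdot2^j}<1/4$. By construction,
$$\|[A_0,A_1,\dots]\|\le\sqrt d+\sqrt m+\log_2m+1\le\Lambda .$$

Given $F$, choose a list that covers its nonzero columns in decreasing order of norm. Its $j$-th block has Frobenius norm at most $2^{j/2}\|F_{t_{2^j}}\|$. Hence
$$\langle H,F\rangle\le\Lambda\|F\|_*+\sqrt{12\log T}\sum_j2^j\|F_{t_{2^j}}\| .$$
By monotonicity, the last sum is at most $2\sum_t\|F_t\|$. This proves (15).

*Step 2: the set $\mathcal F$.* With probability at least $3/4$, $\max_t\|PH_t\|\le\sqrt k+\sqrt{2\log(4T)}$. Assume this and (15), and take $F=E\operatorname{diag}(s)\in\mathcal F$. By (14),
$$\langle H,PF\rangle\le\sqrt k+\sqrt{2\log(4T)} .$$

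Put $E'=P^\perp E$ and $F'=P^\perp F$. Sort the tasks by decreasing $s_t$ and cut them into consecutive groups $\mathcal T_1,\mathcal T_2,\dots$ of size $m$, the last possibly smaller. The first group satisfies $\|F'_{\mathcal T_1}\|_*\le\|E'\|_\diamond\le\sqrt\nu$. For $i\ge2$ we have $\max_{t\in\mathcal T_i}s_t\le\|s_{\mathcal T_{i-1}}\|/\sqrt m$, so Cauchy–Schwarz gives
$$\sum_{i\ge2}\|F'_{\mathcal T_i}\|_*\le\frac1{\sqrt m}\Big(\sum_i\|E'_{\mathcal T_i}\|_*^2\Big)^{1/2}\le\frac{\|E'\|_*}{\sqrt m}\le\sqrt{\frac km}\le\sqrt\nu .$$
The second inequality is the dual of $\|[G_1,G_2,\dots]\|^2\le\sum_i\|G_i\|^2$. Applying (15) to each group and using (14),
$$\langle H,F'\rangle\le2\sqrt\nu\,\Lambda+7\sqrt{\log T}.$$

Since $\nu m\le2k$, the supremum over $\mathcal F$ is at most $C\sqrt{\nu d+k+\log T}$ with probability at least $1/2$. It is a 1-Lipschitz function of $H$ by (14), so its mean exceeds its median by at most $1$. ∎

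**Lemma B.2 (curvature).** *Under either assumption, (5) holds with probability at least $1-\eta/3$.*

*Proof.* Under Assumption 3.1, (5) holds even with $\epsilon=0$. Under Assumption 3.2, put
$$Z_t(x)=\big|\,\|X_t^\top x\|-\sqrt N\|\Sigma_t^{1/2}x\|\,\big| .$$
These processes are independent and positively homogeneous. Lemma C.1, applied to the whitened covariates, gives
$$\|Z_t(x)-Z_t(x')\|_{\psi_2}\le CK^2\sqrt b\,\|x-x'\| .$$
By independence, the centered process $F\mapsto\sum_t\big(Z_t(F_t)-\mathbb EZ_t(F_t)\big)$ has increments of sub-Gaussian norm at most $CK^2\sqrt b\,\|F-F'\|_F$. By (14), $\sum_t\mathbb EZ_t(F_t)\le CK^2\sqrt b$ on $\mathcal F$.

Lemmas C.2 and B.1 now show that, with probability at least $1-\eta/3$,
$$\sup_{F\in\mathcal F}\sum_tZ_t(F_t)\le CK^2\sqrt{b\,\big(\nu d+k+\log(T/\eta)\big)}\le\epsilon\sqrt{aN}.$$
The last step is (3). For $F=E\operatorname{diag}(s)$, the sum equals $\sum_ts_tZ_t(E_t)$. Maximizing over $s$ and rescaling $E$ gives
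$$\Big(\frac1N\sum_tZ_t(E_t)^2\Big)^{1/2}\le\epsilon\sqrt a\,\mathsf N(E)\qquad\text{for all }E .$$
By the triangle inequality in $\mathbb R^T$, the left side bounds the difference between $\|E\|_X$ and $(\sum_t\|\Sigma_t^{1/2}E_t\|^2)^{1/2}$. The latter lies between $\sqrt a\|E\|_F$ and $\sqrt b\|E\|_F$. ∎

**Lemma B.3 (noise).** *Under either assumption, (6) holds with probability at least $1-\eta/3$.*

*Proof.* For unit vectors $u$ and $w$, we have $u^\top\Xi w=\frac1N\sum_tw_t\,u^\top X_tz_t$. Under Assumption 3.1, this is a centered Gaussian variable with variance at most $\sigma^2b/N$.

Under Assumption 3.2, the chi-square tail bound and (3) give $\max_t\|z_t\|^2\le2N\sigma^2$ with probability at least $1-\eta/6$. Conditionally on such noise, $u^\top\Xi w$ is a sum of independent centered variables, and its sub-Gaussian norm is at most $CK\sigma\sqrt{b/N}$.

In both cases, $\|\Xi\|$ is at most twice the maximum of $u^\top\Xi w$ over $\frac14$-nets of the two unit spheres. A union bound over at most $9^{d+T}$ pairs completes the proof. ∎

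**Lemma B.4 (feature search).** *For each fixed $R$, (7) holds with probability at least $1-4TJ_3e^{-cn}$.*

*Proof.* Assume $R\ne0$. Every recorded pair has $\|A\|_F=1$, $\max_t\|Q_t\|\le1$ and $\|Q\|_F^2\le m$. Hence $AQ\in\mathcal D$.

Each round also satisfies
$$\|u\|_{(m)}=v. \tag{17}$$
This is clear if $\gamma=0$. Otherwise, let $j\le m$ be the number of tasks with $c_t\ge\gamma$. The other tasks satisfy $\sum c_t^2=(m-j)\gamma^2$, so both sides of (17) equal $\sum_{c_t\ge\gamma}c_t+(m-j)\gamma$.

Write $\Omega=\operatorname{diag}(\omega)$ and $\psi=(\operatorname{tr}\Psi^p)^{1/p}$. Define the potential $\Phi=\psi\,\|\omega\|_{(m)}$. The numbers $\|V^\top e_t\|^2/\nu$ lie in $[0,1]$ and sum to at most $m$. Therefore
$$\|RV\|_F^2\le\|\Psi\|\sum_t\omega_t\|V^\top e_t\|^2\le\nu\Phi .$$
It thus suffices to find a round with $v^2>\Phi/64$.

In a given round, consider the $T$ vectors $\Psi^hR_t$ and an orthonormal eigenbasis of the range of $\Psi$. With probability at least $1-4Te^{-cn}$, each of these vectors $x$ satisfies $\frac23n\|x\|^2\le\|G^\top x\|^2\le\frac43n\|x\|^2$. Assume this in every round. Since $2h=p-1$,
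$$R_t^\top\Psi^{p-1}R_t\le2c_t^2\operatorname{tr}\Psi^{p-1}\le4c_t^2\psi^{p-1}. \tag{18}$$
The last step is Hölder's inequality, with $\operatorname{rank}\Psi\le T$ and $T^{1/p}\le2$.

Put $\Theta=\Omega^{-1/2}R^\top R\,\Omega^{-1/2}$, which has the same nonzero eigenvalues as $\Psi$. The numbers
$$\pi_t=\frac{(\Theta^p)_{tt}}{\psi^p}=\frac{R_t^\top\Psi^{p-1}R_t}{\omega_t\psi^p}$$
form a probability vector.

Suppose that $v^2\le\Phi/64$ in this round. Let $\mathcal U$ be the set of tasks whose weights increase. By (18) and the update rule,
$$\sum_{t\notin\mathcal U}\pi_t\le\frac4\psi\sum_{t\notin\mathcal U}\frac{c_t^2}{\omega_t}\le\frac{32v}{\Phi}\sum_t\frac{c_t^2}{u_t}=\frac{32v^2}\Phi\le\frac12 .$$
The update replaces $\Theta$ by $D^{1/2}\Theta D^{1/2}$, where $D$ is diagonal with entries $e^{-1/p}$ on $\mathcal U$ and $1$ elsewhere. By Lemma C.5, the new value of $\psi^p$ is at most
$$\psi^p\sum_t\pi_tD_{tt}^p\le\psi^p\Big(\frac12+\frac1{2e}\Big)\le e^{-1/3}\psi^p .$$

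On $\mathcal U$ we have $\omega_t\le u_t\|\omega\|_{(m)}/(8v)$. By (17) and the triangle inequality, $\|\omega\|_{(m)}$ grows by a factor of at most $1+(e^{1/p}-1)/8\le e^{1/(4p)}$. So this round multiplies $\Phi$ by at most $e^{-1/(12p)}$.

Initially $\Phi\le T\|R\|_F^2$. At all times $\psi\ge\|R_t\|^2/\omega_t$ and $\|\omega\|_{(m)}\ge\omega_t$ for every $t$, so $\Phi\ge\|R\|_F^2/T$. Since $J_3>24p\log T$, the inequality $v^2\le\Phi/64$ cannot hold in every round. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Liaw et al., 2017; Vershynin, 2018, §9.1). *Let $A\in\mathbb R^{N\times d}$ have independent isotropic rows of sub-Gaussian norm at most $K$. Then $Y_x=\|Ax\|-\sqrt N\|x\|$ satisfies $\|Y_x-Y_{x'}\|_{\psi_2}\le CK^2\|x-x'\|$ for all $x,x'$.*

**Lemma C.2** (Talagrand's comparison inequality; Vershynin, 2018, §8.6). *Let $\mathcal F$ be a subset of a Euclidean unit ball that contains $0$. Suppose $Y_0=0$ and $\|Y_x-Y_{x'}\|_{\psi_2}\le\lambda\|x-x'\|$ on $\mathcal F$. For $u\ge0$, with probability at least $1-2e^{-u^2}$,*
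$$\sup_{x\in\mathcal F}|Y_x|\le C\lambda\Big(\mathbb E\sup_{x\in\mathcal F}\langle g,x\rangle+u\Big),$$
*where $g$ is standard Gaussian.*

**Lemma C.3** (Tu et al., 2016, Lemma 5.4). *If $Z,Z^*\in\mathbb R^{q\times k}$ and $Z^*$ has rank $k$, then*
$$\operatorname{dist}(Z,Z^*)^2\le\frac{\|ZZ^\top-Z^*Z^{*\top}\|_F^2}{2(\sqrt2-1)\,\sigma_k(Z^*)^2}.$$

**Lemma C.4** (standard Gaussian facts). *Let $G\in\mathbb R^{q\times r}$ be standard Gaussian, and let $u\ge0$.*

- *$\mathbb E\|G\|\le\sqrt q+\sqrt r$.*
- *A 1-Lipschitz function of $G$ has variance at most $1$, so its mean and median differ by at most $1$. It exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$.*
- *If a closed set contains $G$ with probability at least $1/2$, then the Frobenius distance from $G$ to the set exceeds $u$ with probability at most $e^{-u^2/2}$.*

**Lemma C.5** (Lieb–Thirring inequality; Bhatia, 1997, Chapter IX). *For positive semidefinite $D,\Theta$ and an integer $p\ge1$,*
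$$\operatorname{tr}\big[(D^{1/2}\Theta D^{1/2})^p\big]\le\operatorname{tr}(D^p\Theta^p).$$
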